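\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bbox}{\hfill $\Box$}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\E}{\mathbb E}
\newcommand{\sP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\rvr}{\mathbf r}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Ex}{\operatorname{Ex}}

\title{Risk Invariance Generalizes from $d+2$ Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Out-of-distribution (OOD) methods rely on the hope that invariance on a few training domains persists on all target domains. For risk extrapolation (REx) and Risk Variance Penalization (RVP), the existing guarantees of this kind need either a linear model or infinitely many domains. This article determines how many domains are required in general. Let the model class have VC dimension or pseudo-dimension $d$, and let the domains form an analytic family of affine dimension $D\le\infty$. We prove that $n=\min\{d+2,D+1\}$ random domains suffice, even if they come from an arbitrarily small part of the family. Almost surely, every model with equal training risks has the same risk on every domain, and RVP is consistent for the worst-case risk. With one domain fewer, every learning method fails, already for linear classifiers. For mechanism shifts in discrete latent causal networks we also find the minimax rate. With $m$ samples per domain and $d+2\le n\le D$, it is $m^{-\frac12(1-\frac{d}{n-1})}$ up to logarithmic factors. RVP, V-REx and MM-REx attain this rate under an explicit tuning scheme.
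\end{abstract}

\section{Introduction}

A learned model is often used on data that differ from its training data. Features that were predictive during training, such as the background of a photograph \citep{beery} or the color of a digit \citep{irm}, may then become misleading. The Out-of-Distribution (OOD) problem asks for a model that is trained on a few domains $\cE_{tr}$ and performs well on every member of a much larger set $\cE$.

The usual approach is to look for something that stays fixed across $\cE_{tr}$. Invariant Causal Prediction \citep{icp} uses a conditional distribution, and Invariant Risk Minimization (IRM, \citealp{irm}) uses the optimal classifier on top of a representation. Risk extrapolation (REx, \citealp{rex}) uses the risk itself. \citet{rvp} connect the two versions of REx through Risk Variance Penalization (RVP), which adds $\lambda$ times the standard deviation of the training risks to their mean. They observe experimentally that RVP can find an invariant predictor, and they single out the passage of invariance from $\cE_{tr}$ to $\cE$ as the main theoretical problem.

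Outside linear models, little is known about this passage. \citet{rex} treat nonlinear causal models only when the risks agree on all interventions, of which there are uncountably many. \citet{rosenfeld} construct nonlinear predictors that are almost invariant on the training domains and fail on distant ones. This leaves three questions. How many domains are needed? How fast can the worst-case risk be learned from them? Is a variance penalty the right way to use them?

This paper answers these questions under the premise of REx, namely that the model class contains a predictor whose risk is the same on all domains. Let $d$ be the dimension of the model class and $D$ the affine dimension of the family of shifts. We prove the following.
\begin{itemize}
\item For every analytic family, $\min\{d+2,D+1\}$ random domains suffice for invariance to generalize to all of $\cE$. The model class and the map from latent variables to observations can be nonlinear and discontinuous. With fewer domains no method is consistent for the class of linear classifiers.
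\item For every multi-affine family, which includes mechanism shifts in discrete causal networks, the minimax excess of the worst-case risk with $n$ domains and $m$ samples per domain is $m^{-\kappa+o(1)}$, where
\begin{equation}\label{eq:kappa}
\kappa=\begin{cases}
0, & n\le\min\{d+1,D\},\\[1mm]
\frac12\big(1-\frac d{n-1}\big), & d+2\le n\le D,\\[1mm]
\frac12, & n\ge D+1.
\end{cases}
\end{equation}
RVP attains this exponent. In the middle range it does so with $\lambda\approx m^{d/(2n-2)}$.
\item For every analytic family, RVP reaches worst-case excess risk $\varepsilon$ from $O(d\log(1/\varepsilon))$ domains and $\mathrm{poly}(1/\varepsilon)$ samples per domain.
\end{itemize}
Thus the number of domains governs the exponent of the sample size. For instance, $2d+1$ domains give the rate $m^{-1/4}$ when $D>2d$.

\section{Related Works}

{\bf Generalization of invariance} In linear structural models, equal risks identify the causal coefficients from a number of domains proportional to the input dimension \citep{rex,eastwood}, and from fewer under suitable additive interventions \citep{negdro}. \citet{irm} prove a result of this type for IRM under a linear general position condition, and leave its nonlinear analogue open. \citet{kamath} study IRM for analytically parameterized domains on a finite input space, and we borrow the analytic assumption from them. \citet{ye} assume an expansion function that bounds the variation on $\cE$ by the variation on $\cE_{tr}$. Theorems~\ref{thm:threshold} and~\ref{thm:quant} below derive such a bound for risks.

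\noindent{\bf Distribution shift} When domains are drawn from a meta distribution, learning theory gives guarantees for most new domains from the same distribution \citep{eastwood,parulekar,dwork}. Our guarantees hold on every domain, including those outside the support of the meta distribution. \citet{rosenfeld} give lower bounds on the number of domains for particular objectives, while ours apply to all methods. Additional linear and Gaussian structure can reduce the number of domains \citep{ifm}; we assume no such structure.

\noindent{\bf Distributional robustness} Group DRO \citep{sagawa} protects against mixtures of the training domains. MM-REx allows negative mixture weights, and \citet{rvp} relate the size of its uncertainty set to $\lambda$. They also show that, for one fixed model and $\lambda$ of order $n^{-1/2}$, the RVP objective is an asymptotic confidence bound for the average risk. We show that for larger $\lambda$ it bounds the worst-case risk of all models at once.

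\noindent{\bf Generic measurements} The idea that slightly more generic measurements than dimensions determine an object is classical. See \citet{sontag} and \citet{amir} for analytic models and \citet{syc} for fractal sets. H\"older bounds for inverting random linear maps, with exponents of the form appearing in \eqref{eq:kappa}, are due to \citet{hunt} and \citet{bgs}. Our proof of Theorem~\ref{thm:quant} follows their covering argument, with the packing bound of \citet{haussler} supplying the dimension. Theorem~\ref{thm:threshold} needs a further idea, since a risk can be arbitrarily flat as a function of the domain and has no analytic structure as a function of the model.

\section{Preliminaries}

The set of all domains is $\cE=[0,1]^k$. Under the domain $e$, a latent variable $u$ is drawn from $\mu^e$. The data point $z=(x,y)$ is then drawn from an unknown Markov kernel $K(\cdot|u)$, which is arbitrary but does not depend on $e$. We write $P^e$ for the law of $z$. Taking $u=z$ is allowed. For a model $h\in\cH$ and a loss $\ell(h,z)\in[0,1]$, the risk is $r(h,e)=\E_{z\sim P^e}[\ell(h,z)]$. We make three assumptions, and take the usual measurability of suprema for granted.

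\begin{itemize}
\item[(A1)] {\it Analytic shifts.} The laws $\mu^e$ have densities $p^e$ with respect to a common measure $\mu$. Each map $e\mapsto p^e(u)$ extends holomorphically to a fixed connected open set $\Omega\subset\mathbb C^k$ containing $\cE$, and $B:=\int\sup_{e\in\Omega}|p^e(u)|\,d\mu(u)<\infty$.
\item[(A2)] {\it Random domains.} The training domains $e_1,\ldots,e_n$ are independent draws from a meta distribution $Q$ on $\cE$ with density at most $\bar q$. The support of $Q$ may be arbitrarily small.
\item[(A3)] {\it Model class.} There are $A\ge1$ and an integer $d\ge1$ such that, for each probability measure $\nu$ and each $\delta\in(0,1]$, the class $\{\ell(h,\cdot):h\in\cH\}$ contains a $\delta$-net in $L_1(\nu)$ of size at most $(A/\delta)^d$.
\end{itemize}

By \citet{haussler}, a $[0,1]$-valued class of pseudo-dimension $d$ has $L_1(\nu)$ packing numbers at most $\mathrm e(d+1)(2\mathrm e/\delta)^d$. So (A3) holds with $A=30$ for such losses, and in particular for classifiers of VC dimension $d$ under the 0-1 loss. It also holds when the loss is uniformly Lipschitz in $d$ bounded parameters.

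The family $(\mu^e)$ is {\it multi-affine} if $\mu^e$ is affine in each coordinate of $e$ separately. This implies (A1), with $\mu$ the sum of the laws at the vertices of $\cE$. The {\it affine dimension} of a family is
\[
D=\dim V-1,\qquad V=\Big\{e\mapsto\int\varphi\,d\mu^e:\ \varphi\text{ bounded and measurable}\Big\}.
\]
It may be infinite. For a function $g$ on $\cE$, denote
\[
\osc(g)=\max_{e,e'\in\cE}|g(e)-g(e')|,\qquad
s_n^2(g)=\frac1n\sum_{i=1}^n\Big(g(e_i)-\frac1n\sum_{j=1}^ng(e_j)\Big)^2 .
\]
We use $s_n$ for vectors in $\R^n$ in the same way, and write $\osc(h)$ and $s_n(h)$ when $g=r(h,\cdot)$. A model is {\it invariant} if $\osc(h)=0$. Let $r_{inv}$ be the infimum of the risks of the invariant models in $\cH$. The OOD excess risk of a predictor $f$ is
\[
\Ex(f)=\max_{e\in\cE}r(f,e)-r_{inv}.
\]

We observe $m$ independent data points from each training domain. Let $\rvr_n(h)\in\R^n$ be the vector of training risks and $\hat\rvr_n(h)$ its empirical version. The objectives of RVP, V-REx and MM-REx are
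\begin{align*}
\cL_{rvp}(h)&=\tfrac1n\mathbf 1^\top\hat\rvr_n(h)+\lambda s_n(\hat\rvr_n(h)),\\
\cL_{v\text{-}rex}(h)&=\tfrac1n\mathbf 1^\top\hat\rvr_n(h)+\beta s_n^2(\hat\rvr_n(h)),\\
\cL_{mm\text{-}rex}(h)&=\max\big\{q^\top\hat\rvr_n(h):\ \mathbf 1^\top q=1,\ \min\nolimits_iq_i\ge-\alpha\big\}.
\end{align*}
We write $\hat h$ for a minimizer of $\cL_{rvp}$ over $\cH$. For an approximate minimizer, the optimization error is added to the bounds.

Throughout, $N=n-1$, and $1-\eta\in(0,1)$ is a confidence level. A constant is {\it structural} if it depends only on the family $(\mu^e)$, $Q$, $A$ and $\eta$. In particular it does not depend on $K$, $d$, $n$ or $m$.

\section{Optimality of Risk Variance Penalization}

In this section we first show that the variance of the training risks controls the risk on all of $\cE$. Then we derive a tuning scheme, and prove that no method does better. The proofs are in the Appendix.

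\subsection{From training domains to all domains}

Let $\cC(\lambda,\psi)$ be the following event, which depends only on the training domains:
\begin{equation}\label{eq:cert}
\osc(h)\le\lambda s_n(h)+\psi\qquad\text{for all }h\in\cH .
\end{equation}
On this event every model satisfies
\begin{equation}\label{eq:ucb}
\max_{e\in\cE}r(h,e)\le\tfrac1n\mathbf 1^\top\rvr_n(h)+\lambda s_n(h)+\psi .
\end{equation}
Hence the population RVP objective bounds the worst-case risk up to $\psi$.

\begin{theorem}\label{thm:threshold}
Suppose $n\ge\min\{d+2,D+1\}$. For each $\psi>0$ there is $\lambda<\infty$, depending only on $\psi$, $n$, $d$ and the structural quantities, such that $\sP(\cC(\lambda,\psi))\ge1-\eta$. If $n\ge D+1$, this also holds for $\psi=0$. Consequently, with probability one, every $h\in\cH$ with equal training risks is invariant on $\cE$.
\end{theorem}

Equal risks on $n$ domains are $n-1$ equations. The theorem says that each equation removes one dimension from the set of spurious solutions, even when dimension is understood in the combinatorial sense of VC theory. Next we quantify the trade-off between $\lambda$ and $\psi$.

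\begin{theorem}\label{thm:quant}
There is a structural constant $C$ such that $\sP(\cC(\lambda,\psi))\ge1-\eta$ in each of the following cases.
\begin{itemize}
\item[(i)] The family is multi-affine, $n\ge d+2$, $\lambda\ge8$ and $\psi=\lambda\big(C\log^k(\lambda)/\lambda\big)^{N/d}$.
\item[(ii)] $\psi\in(0,1]$, $n\ge Cd\log(2/\psi)$ and $\lambda\ge(2/\psi)^C$.
\end{itemize}
\end{theorem}

Up to logarithms, the slack in (i) is $\lambda^{1-N/d}$. This power is negative exactly when $n\ge d+2$.

\subsection{Tuning scheme}

Let $\Delta=\sup_{h\in\cH}n^{-1/2}\|\hat\rvr_n(h)-\rvr_n(h)\|_2$ be the estimation error of the training risks.

\begin{proposition}\label{prop:oracle}
With probability at least $1-\eta$ we have $\Delta\le C\sqrt{(d+n)/(nm)}$, where $C$ is structural. On the event $\cC(\lambda,\psi)$,
\[
\max_{e\in\cE}r(\hat h,e)\le\inf_{h\in\cH}\Big\{\max_{e\in\cE}r(h,e)+\lambda\osc(h)\Big\}+\psi+2(1+\lambda)\Delta .
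\]
\end{proposition}

This bound does not require an exactly invariant model. It displays the two effects of $\lambda$: a larger value reduces $\psi$ and amplifies $\Delta$. Balancing them gives the tuning scheme.

\begin{theorem}\label{thm:upper}
Suppose $\cH$ contains an invariant model. Each of the following bounds holds with probability at least $1-\eta$.
\begin{itemize}
\item[(i)] If $n\ge\min\{d+2,D+1\}$ and $\lambda=m^{1/4}$, then $\Ex(\hat h)\le\varepsilon_m$. Here $\varepsilon_m\to0$ as $m\to\infty$, uniformly over all kernels $K$ and all classes satisfying (A3).
\item[(ii)] If the family is multi-affine, $n\ge d+2$ and $\lambda=C\log^k(2m)\,m^{d/(2N)}$, then
\[
\Ex(\hat h)\le C'\log^k(2m)\;m^{-\frac12\left(1-\frac d{n-1}\right)} .
\]
\item[(iii)] If $n\ge D+1$ and $\lambda=C$, then $\Ex(\hat h)\le C'\sqrt{d/m}$.
\item[(iv)] If $\varepsilon\in(0,1]$, $n\ge Cd\log(2/\varepsilon)$, $\lambda=(2/\varepsilon)^C$ and $m\ge(2/\varepsilon)^{C'}$, then $\Ex(\hat h)\le\varepsilon$.
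\end{itemize}
Here $C$ and $C'$ are suitable structural constants, which in (iii) may also depend on $n$. Statements (i)--(iii) remain true for V-REx with $\beta=\lambda\sqrt m$ and for MM-REx with $1+n\alpha=\lambda\sqrt n$, if $C'$ is allowed to depend on $n$ and $d$.
\end{theorem}

Notice that RVP never sees the latent variable or the parameters $e_i$. In (i) it needs no information about the family at all.

\subsection{Minimax lower bound}

For the lower bound we use the 0-1 loss, labels $y\in\{-1,1\}$ and the linear classifiers
\[
\cH_d=\big\{h_t:\ t\in\R^d\big\},\qquad h_t(x',s)=\operatorname{sign}(t^\top x'-s),\qquad (x',s)\in\R^d\times\R,
\]
with $\operatorname{sign}(0)=1$. This class has VC dimension $d$. A {\it method} may know the family, $Q$ and $e_1,\ldots,e_n$. It may return any randomized classifier, which we represent by its mean prediction $f(x)\in[-1,1]$. Its risk is $r(f,e)=\frac12(1-\E_{P^e}[yf(x)])$.

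\begin{theorem}\label{thm:lower}
Fix any family satisfying (A1), any $Q$ satisfying (A2), and $d,n\ge1$. Let $\kappa$ be given by \eqref{eq:kappa}. There is $c>0$ such that, for every $m$ and every method, there is a kernel $K$ for which $\cH_d$ contains an invariant model and the output $f$ satisfies
\[
\sP\big(\Ex(f)\ge c\,m^{-\kappa}\big)\ge\tfrac25 .
\]
If $n\le\min\{d+1,D\}$, this holds even when the method is given $P^{e_1},\ldots,P^{e_n}$ exactly.
\end{theorem}

Let $\varepsilon^*_m$ be the infimum of all $\varepsilon\ge0$ for which some method has $\sP(\Ex(f)>\varepsilon)\le1/4$ under every kernel that admits an invariant model in $\cH_d$. Theorems~\ref{thm:upper} and~\ref{thm:lower} together give our main result.

\begin{corollary}\label{cor:main}
For every analytic family, $\varepsilon_m^*\to0$ if and only if $n\ge\min\{d+2,D+1\}$. For every multi-affine family there are $c,C>0$, independent of $m$, such that
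\[
c\,m^{-\kappa}\le\varepsilon^*_m\le C\log^k(2m)\,m^{-\kappa}.
\]
RVP attains both upper bounds, and does so for every class of dimension $d$.
\end{corollary}

RVP reduces each model to $n$ numbers. In the minimax sense, nothing else in the data can improve the threshold or the exponent.

\section{Examples}

{\bf Example 1}. In Colored MNIST \citep{irm}, let $u\sim\mathrm{Bernoulli}(e)$ indicate whether the color is flipped, and let $K$ generate everything else. Then $D=1$. Two domains and a bounded $\lambda$ suffice, whatever the dimension of the network. This agrees with the experiments of \citet{rex} and \citet{rvp}. In contrast, on the domains $0.1$ and $0.2$, both ERM and group DRO prefer the color rule to the digit rule, whose risk is $0.25$. With $k$ independently flipped attributes, $D=2^k-1$ and the threshold becomes $\min\{d+2,2^k\}$.

\noindent{\bf Example 2}. Let $u$ be a collection of finite-valued variables generated by a causal network on any acyclic graph. Let the domains change the conditional probability tables of some of the nodes. Write each row of these tables in the stick-breaking form $(a_1,(1-a_1)a_2,\ldots)$, and collect all the coordinates $a_j$ in $e$. The probability of a configuration is then a product in which each coordinate occurs at most once, so the family is multi-affine. The set $\cE$ contains all soft and hard interventions on these nodes that respect the graph. By Theorem~\ref{thm:upper}(ii), weak random perturbations of the mechanisms give robustness to all of these interventions.

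The bounds also yield causal discovery. Take the squared loss and suppose $y=h^*(x)+\xi$, where $h^*\in\cH$ and the centered noise $\xi$ has the same law in all domains. Hidden confounding is allowed. If $x$ and $\xi$ are independent under some $e^\circ\in\cE$, which need not be near the training domains, then
\[
\E_{P^{e^\circ}}\big[(\hat h(x)-h^*(x))^2\big]=r(\hat h,e^\circ)-r(h^*,e^\circ)\le\Ex(\hat h).
\]
Thus $d+2$ random domains recover a nonlinear causal mechanism.

\noindent{\bf Example 3}. In the model of \citet{rosenfeld}, the spurious latent features are Gaussian given the label, and the input is a nonlinear function of the latent features. If the means and the positive variances range over a compact box, then (A1) holds with $D=\infty$. So Theorem~\ref{thm:upper}(i) and (iv) apply. This is compatible with their negative result. Their spurious predictor is only shown to have an exponentially small variance, which affects how large $\lambda$ and $m$ must be.

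\noindent{\bf Discussions} Theorem~\ref{thm:threshold} does not use that $\ell$ is a loss. It applies to any bounded statistic satisfying (A3), such as a rescaled IRMv1 gradient, and so provides a nonlinear general position statement of the kind asked for by \citet{irm}. Smoothness cannot replace analyticity, since a smooth family can be constant on the support of $Q$ and vary elsewhere.

The results have limits. The constants can be exponential in $k$, and they grow as the support of $Q$ shrinks. We assume that the objective is globally minimized. For general analytic families we determine the threshold, but not the optimal rate at fixed $n$. The lower bound is a worst case over kernels. Its instances have the causal form $y=h^*(x)\xi$ with an invariant law of $\xi$, but $\xi$ and $x$ are confounded. Stronger causal assumptions, or particular model classes, may need fewer domains.

\section{Conclusions}

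This work determines when risk invariance generalizes from the training domains to a whole analytic family. The threshold is $\min\{d+2,D+1\}$ domains. For multi-affine shifts, the number of domains also fixes the minimax exponent of the sample size, and RVP, V-REx and MM-REx all attain it.

\section{Appendix}

We call $r(h,\cdot)$ the {\it profile} of $h$. Profiles belong to $V$. Two facts about them are used repeatedly.

\noindent{\bf Covering}. By (A1), each profile extends holomorphically to $\Omega$ and is bounded there by $B\ge1$. Define the probability measure $\nu=B^{-1}\int K(\cdot|u)\sup_{e\in\Omega}|p^e(u)|\,d\mu(u)$. Then
\[
\sup_{e\in\Omega}|r(h,e)-r(h',e)|\le B\,\|\ell(h,\cdot)-\ell(h',\cdot)\|_{L_1(\nu)} .
\]
By (A3), for $\delta\in(0,1]$ there is a set $G_\delta$ of profiles with
\begin{equation}\label{eq:net}
|G_\delta|\le(AB/\delta)^d
\end{equation}
such that every profile is within $\delta$ of some member, uniformly on $\Omega$. This set does not depend on the training domains. Note that $s_n$ is a seminorm with $s_n(g)\le\max_\cE|g|$.

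\noindent{\bf Interpolation}. If $g_1,\ldots,g_p\in V$ are linearly independent and $p\le n$, then the matrix $(g_j(e_i))_{i,j\le p}$ is almost surely invertible. Indeed, its determinant is analytic on $\cE^p$ and not identically zero, so its zero set has Lebesgue measure zero.

\subsection{Proof of Theorem \ref{thm:threshold}}

Suppose first that $n\ge D+1$. By interpolation, almost surely an element of $V$ is determined by its values at the training domains. Then $s_n$ and $\osc$ are two norms on the finite-dimensional space of $V$ modulo constants. Hence $\osc\le\Lambda s_n$ on $V$, where $\Lambda$ is an almost surely finite random variable whose law depends only on the family, $Q$ and $n$. Take $\lambda$ to be a $(1-\eta)$-quantile of $\Lambda$.

Now let $N\ge d+1$. We will find $\delta>0$ such that, with probability at least $1-\eta$, no model has both $s_n(h)\le\delta$ and $\osc(h)\ge\psi$. Since $\osc(h)\le1$, this gives $\cC(1/\delta,\psi)$. The constants in this proof may depend on $\psi$, $n$ and $d$.

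{\it Step 1: some derivative is large.} There are $J\ge1$ and $\sigma_0\in(0,1]$ with the following property. If $g$ is holomorphic on $\Omega$, $|g|\le B$ and $\osc(g)\ge\psi$, then at each point of $\cE$ some partial derivative of $g$ of order between $1$ and $J$ has modulus at least $\sigma_0$.

Otherwise, for each $J$ there would be such a function and a point at which all these derivatives are smaller than $1/J$. By Montel's theorem and the compactness of $\cE$, a subsequence would converge locally uniformly to a function whose derivatives all vanish at some point. This limit is constant, and yet has oscillation at least $\psi$, a contradiction.

By the Cauchy estimates, there is also $C_1\ge1$ such that $|\partial^\alpha g|\le C_1\sup_\Omega|g|$ on $\cE$, for all holomorphic $g$ and all multi-indices with $|\alpha|\le J+1$.

{\it Step 2: crossings are unlikely.} Call $e\in\cE$ a $(\tau,\sigma)$-{\it crossing} of $g$ if, for some $|\alpha|<J$ and some coordinate $j$,
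\[
|\partial^\alpha g(e)|\le\tau\qquad\text{and}\qquad|\partial_j\partial^\alpha g(e)|\ge\sigma .
\]
Write $\tilde g=g-g(e_1)$. For $0<2\tau\le\sigma\le1$, let $E(\tau,\sigma)$ be the event that, for some profile $g$, all of $e_2,\ldots,e_n$ are $(\tau,\sigma)$-crossings of $\tilde g$. We claim that
\begin{equation}\label{eq:cross}
\sP(E(\tau,\sigma))\le C_2\,\tau/\sigma^{2N}.
\end{equation}
Choose $g_0\in G_{\tau/(2C_1)}$ that approximates $g$. On $\cE$, the derivatives of $\tilde g-\tilde g_0$ of order at most $J$ are bounded by $\tau$. Hence $e_2,\ldots,e_n$ are $(2\tau,\sigma/2)$-crossings of $\tilde g_0$.

Fix $g_0$, $e_1$, $\alpha$ and $j$. Let $f$ be the restriction of $\partial^\alpha\tilde g_0$ to a unit segment of $\cE$ in direction $j$. Then $|f''|\le2BC_1$. Cut the segment into $\lceil8BC_1/\sigma\rceil$ equal intervals. If $|f'|\ge\sigma/2$ somewhere in an interval, then $|f'|\ge\sigma/4$ throughout it, and the set $\{|f|\le2\tau\}$ meets it in length at most $16\tau/\sigma$.

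By Fubini's theorem and a sum over $\alpha$ and $j$, the $(2\tau,\sigma/2)$-crossings of $\tilde g_0$ have $Q$-measure at most $C\tau/\sigma^2$. Independence and \eqref{eq:net} now give
\[
\sP(E(\tau,\sigma))\le(2C_1AB/\tau)^d\,(C\tau/\sigma^2)^N .
\]
This proves \eqref{eq:cross}, because $N-d\ge1$.

{\it Step 3: a common scale.} Define
\[
\sigma_{l+1}=\min\big\{\sigma_l/2,\ \eta\,2^{-l-1}\sigma_l^{2N}/C_2\big\},\qquad \delta=\sigma_{NJ+1}/(2\sqrt n).
\]
By \eqref{eq:cross}, with probability at least $1-\eta$ none of the events $E(\sigma_{l+1},\sigma_l)$, $l\ge0$, occurs. Suppose that a profile $g$ nevertheless has $s_n(g)\le\delta$ and $\osc(g)\ge\psi$. Put
\[
M_{i,p}=\max_{|\alpha|=p}|\partial^\alpha\tilde g(e_i)|,\qquad 2\le i\le n,\quad0\le p\le J .
\]
Then $M_{i,0}\le2\sqrt n\,s_n(g)\le\sigma_{NJ+1}$. There are only $NJ$ other numbers $M_{i,p}$. So one of the $NJ+1$ disjoint intervals $(\sigma_{l+1},\sigma_l)$, $0\le l\le NJ$, contains none of the $M_{i,p}$. Fix this $l$.

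For each $i$, let $p$ be the smallest order with $M_{i,p}\ge\sigma_l$. It exists by Step 1, and $p\ge1$. By the choice of $l$ we have $M_{i,p-1}\le\sigma_{l+1}$. Thus every $e_i$ with $i\ge2$ is a $(\sigma_{l+1},\sigma_l)$-crossing of $\tilde g$. This is a contradiction.

Finally, for each $\psi>0$, the probability that some $h$ has $s_n(h)=0$ and $\osc(h)>\psi$ is at most $\eta$ for every $\eta$, and hence is zero. Taking $\psi=1,\frac12,\frac13,\ldots$ proves the last statement.
\bbox

\subsection{Proof of Theorem \ref{thm:quant}}

{\bf Part (i)}. Let $f$ be affine on $[0,1]$ with $M=\max|f|>0$. If $t\le1/2$ and the set $\{|f|\le tM\}$ is nonempty, then the slope of $f$ has modulus at least $M/2$. So this set has length at most $4t$ for every $t>0$, and
\[
\int_0^1|f|^{-\gamma}\le\frac{4}{1-\gamma}M^{-\gamma},\qquad0<\gamma<1 .
\]
Now let $f$ be multi-affine on $\cE$, with $|f|$ maximal at $e^\circ$. We integrate out the coordinates one at a time. At each step we bound $M$ from below by the value obtained when that coordinate equals the corresponding coordinate of $e^\circ$. This gives
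\begin{equation}\label{eq:neg}
\int_\cE|f|^{-\gamma}\le\Big(\frac4{1-\gamma}\Big)^k\big(\max\nolimits_\cE|f|\big)^{-\gamma}.
\end{equation}

Fix a profile $g$ with $a=\osc(g)>0$, and let $t\in(0,1]$. Take $\gamma=1-1/(2+\log(1/t))$, so that $t^\gamma\le3t$. For every constant $c$ we have $\max_\cE|g-c|\ge a/2$. Since $\exp(-x^2)\le|x|^{-\gamma}$, \eqref{eq:neg} yields
\[
\E_{e\sim Q}\exp\Big(-\frac{(g(e)-c)^2}{t^2a^2}\Big)\le6\bar q\,t\,\big(8+4\log(1/t)\big)^k .
\]
We tensorize this bound as in \citet{rv}. If $s_n(g)\le ta$, then some $g(e_j)$ is within $ta$ of the training mean, and hence
\[
\sum_{i\ne j}(g(e_i)-g(e_j))^2\le2nt^2a^2\le4Nt^2a^2 .
\]
Condition on $e_j$, apply the exponential Markov inequality, and sum over the $n\le2^N$ choices of $j$. With $t=8/\lambda$ we obtain
\begin{equation}\label{eq:small}
\sP\big(s_n(g)\le8\osc(g)/\lambda\big)\le\big(C_0\log^k(\lambda)/\lambda\big)^N,
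\end{equation}
where $C_0$ depends only on $k$ and $\bar q$.

Let $C=2ABC_0/\eta$, $\delta_0=(C\log^k(\lambda)/\lambda)^{N/d}$ and $\delta_j=2^j\delta_0$. We may assume $\delta_0\le1$, since otherwise $\psi>1$. By \eqref{eq:net}, the sets $G_{\delta_j}$ with $\delta_j\le1$ have at most $2(AB/\delta_0)^d$ members in total. By \eqref{eq:small}, all of these members satisfy $\osc(g)\le\lambda s_n(g)/8$, except with probability at most
\[
2(AB)^d\big(\eta/(2AB)\big)^N\le\eta .
\]
Given $h$, take the smallest $j\ge0$ with $s_n(h)\le\delta_j$. Then $\delta_j\le\max\{2s_n(h),\delta_0\}\le1$. Let $g\in G_{\delta_j}$ approximate the profile of $h$. We have $s_n(g)\le2\delta_j$, and therefore
\[
\osc(h)\le\lambda\delta_j/4+2\delta_j\le\lambda\delta_j/2\le\lambda s_n(h)+\lambda\delta_0 .
\]

\noindent{\bf Part (ii)}. We use the propagation of smallness for analytic functions \citep{vessella,apraiz}. For each $v>0$ there are $C_3\ge1$ and $\vartheta\in(0,1)$, depending only on $\Omega$ and $v$, such that
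\[
\max\nolimits_\cE|f|\le C_3\big(\sup\nolimits_S|f|\big)^\vartheta
\]
whenever $f$ is holomorphic on $\Omega$, real on $\cE$ and bounded by $1$, and $S\subset\cE$ has volume at least $v$. The references state this on balls. A finite chain of overlapping balls gives it on the cube.

Take $v=2^{-8}/\bar q$, $\tau=(\psi/(16BC_3))^{1/\vartheta}$ and $\delta=\tau/8$. Let $g$ be a profile with $\osc(g)\ge\psi/2$, and let $c\in[0,1]$. The function $f=(g-c)/(2B)$ has $\max_\cE|f|\ge\psi/(8B)>C_3\tau^\vartheta$. Hence the set $\{|g-c|\le\tau\}$ has volume less than $v$, and $Q$-measure at most $2^{-8}$.

If $s_n(g)\le2\delta=\tau/4$, then by Chebyshev's inequality at least $3n/4$ of the values $g(e_i)$ are within $\tau$ of each other. Sum over the possible index sets, and condition on the first domain in each. For $n\ge2$ this gives
\[
\sP(s_n(g)\le2\delta)\le2^n\,2^{-8(3n/4-1)}\le2^{-n}.
\]
If $n\ge Cd\log(2/\psi)$ with $C$ large, then $|G_\delta|2^{-n}\le\eta$. So with probability at least $1-\eta$, every $h$ with $s_n(h)\le\delta$ has $\osc(h)\le\psi/2+2\delta\le\psi$. Every other $h$ has $\osc(h)\le1\le s_n(h)/\delta$. It remains to note that $1/\delta\le(2/\psi)^C$ for $C$ large.
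\bbox

\subsection{Proof of Proposition \ref{prop:oracle}}

Condition on the training domains. For a unit vector $w\in\R^n$, let $Z_w=\sup_hw^\top(\hat\rvr_n(h)-\rvr_n(h))$. After symmetrization, this is the supremum of a process that is sub-Gaussian for the metric $m^{-1/2}\|\cdot\|_{L_2(\nu)}$. Here $\nu$ gives mass $w_i^2/m$ to each data point of the $i$-th domain. By (A3), the $L_2(\nu)$ covering number at radius $\epsilon$ is at most $(A/\epsilon^2)^d$. Dudley's entropy bound gives $\E Z_w\le C\sqrt{d/m}$.

McDiarmid's inequality gives $\sP(Z_w>\E Z_w+x)\le\exp(-2mx^2)$. Moreover, $\sqrt n\Delta$ is at most twice the maximum of $Z_w$ over a $\frac12$-net of the unit sphere, and such a net exists with at most $5^n$ points. A union bound proves the first claim.

Let $L(h)=\frac1n\mathbf 1^\top\rvr_n(h)+\lambda s_n(h)$. Then $|\cL_{rvp}-L|\le(1+\lambda)\Delta$ on $\cH$. By \eqref{eq:ucb}, every $h\in\cH$ satisfies
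\begin{equation}\label{eq:emp}
\max_er(h,e)\le\cL_{rvp}(h)+(1+\lambda)\Delta+\psi .
\end{equation}
Apply this to $\hat h$, and use $\cL_{rvp}(\hat h)\le L(h)+(1+\lambda)\Delta$ together with $L(h)\le\max_er(h,e)+\lambda\osc(h)$.
\bbox

\subsection{Proof of Theorem \ref{thm:upper}}

We use the earlier results with $\eta/2$ in place of $\eta$. On $\cC(\lambda,\psi)$, Proposition~\ref{prop:oracle} gives
\[
\Ex(\hat h)\le\psi+2(1+\lambda)\Delta .
\]
Its bound on $\Delta$ is at most $C\sqrt{d/m}$ in general, and at most $C/\sqrt m$ when $n\ge d$.

For (i), Theorem~\ref{thm:threshold} allows any fixed $\psi>0$ once $m^{1/4}$ is large enough, and $\lambda/\sqrt m\to0$. For (iii), it allows $\psi=0$. For (iv), apply Theorem~\ref{thm:quant}(ii) with $\psi=\varepsilon/2$.

For (ii), note that $\log\lambda\le(2\log C+k+1)\log(2m)$ when $C\ge1$. Hence
\[
\lambda/\log^k\lambda\ge C(2\log C+k+1)^{-k}\,m^{d/(2N)} .
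\]
For $C$ large, Theorem~\ref{thm:quant}(i) then gives $\psi\le\lambda/\sqrt m$. Thus $\Ex(\hat h)\le C'\lambda/\sqrt m$, as required.

It remains to treat the two REx objectives. For V-REx, $\lambda s\le\beta s^2+\lambda/(4\sqrt m)$ for all $s$. For MM-REx, the objective at a risk vector $\rvr$ with mean $\bar r$ equals $\bar r+(1+n\alpha)M$, where $M=\max_ir_i-\bar r$. We have $M\le\sqrt n\,s_n(\rvr)$. The centered entries of $\rvr$ lie in $[-(n-1)M,M]$, so also $s_n^2(\rvr)\le(n-1)M^2$.

Therefore both objectives are at least $\cL_{rvp}-\lambda/(4\sqrt m)$. At an invariant model of risk $r$, both are at most $r+\Delta+\lambda\sqrt m\Delta^2+\lambda n\Delta$. By \eqref{eq:emp}, their minimizers have excess risk at most $\psi+C'\lambda/\sqrt m$, with $C'$ depending on $n$ and $d$.
\bbox

\subsection{Proof of Theorem \ref{thm:lower}}

Let $\iota_j$ denote the $j$-th standard basis vector, in the dimension given by the context.

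If $n\ge D+1$, let $x=(\iota_1,0)$ be constant. Let $y$ be independent of $u$, with mean $\pm\theta$ for $\theta=1/(10\sqrt{nm})$. Every model is invariant, and $\Ex(f)<\theta/2$ forces $f(x)$ to have the sign of the mean. By Pinsker's inequality, the two laws of the data are within $1/5$ in total variation. This proves the case $\kappa=1/2$.

From now on $n\le D$. The plan is to hide a vector $\bar v\in\R^n$ that a robust classifier has to cancel. The training domains reveal only $N$ noisy projections of it, and the class $\cH_d$ can cancel so many vectors that these projections leave one bit undetermined.

{\it Step 1: coordinates on the family.} Since $D\ge n$, there is a measurable map $\varphi$ from the latent space to $\R^n$ such that, for $F(e)=\int\varphi\,d\mu^e$, the functions $1,F_1,\ldots,F_n$ are linearly independent. After centering and scaling, $\|\varphi\|_2\le1$ and $\int_\cE F=0$. For $w\ne0$, the function $w^\top F$ is continuous, nonzero and centered. By compactness of the unit sphere, there is $c_F\in(0,1]$ with
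\begin{equation}\label{eq:cF}
\max_{e\in\cE}w^\top F(e)\ge c_F\|w\|_2\qquad\text{for all }w\in\R^n .
\end{equation}
Let $W$ be the $n\times n$ matrix with rows $(1,-F_1(e_i),\ldots,-F_N(e_i))$. By interpolation it is almost surely invertible. Put $\zeta=W^{-1}(F_n(e_i))_{i\le n}$. By dominated convergence we can fix $\rho\in(0,1]$ with
\begin{equation}\label{eq:rho}
\E\min\{1,\rho\|\zeta\|_1\}\le0.1 .
\end{equation}

{\it Step 2: the prior.} Let $R=\lceil m^{1/(2N)}\rceil$ if $N>d$, and $R=1$ otherwise. Set
\[
c_0=\frac1{100dn},\qquad a=c_0R^{-(N-d)_+}.
\]
Then $a\ge c_02^{-N}m^{-\kappa}$. Independently of each other and of the training domains, draw a fair bit $b$ and uniform variables $v_0,v_1,\ldots,v_N\in[0,a)$. Let
\[
v=(v_1,\ldots,v_N,\,b\rho a)\in\R^n .
\]
Obtain $\bar v$ from $v$ by rounding each coordinate $l$ with $d<l\le N$ down to a multiple of $aR^{-d}$. If $N\le d$ then $\bar v=v$. In all cases
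\begin{equation}\label{eq:round}
\|\bar v-v\|_2\le c_0\sqrt{n/m}.
\end{equation}

{\it Step 3: $d$ short curves generate every $\bar v$.} For $1\le j\le d$, define
\[
S_j=\Big\{aR^{-j}\sum_{d<l\le N}i_l\,\iota_l+b'\rho a\,\iota_n:\ i_l\in\{0,\ldots,R-1\},\ b'\in\{0,1\}\Big\}.
\]
Let $I_j=[0,a]\iota_j$ if $j\le N$, and $I_j=\{0\}$ otherwise. Every possible $\bar v$ lies in $\sum_{j\le d}(S_j+I_j)$. To see this, let the $j$-th summand carry the $j$-th base-$R$ digit of each rounded coordinate and, if $j\le N$, the whole coordinate $j$. The first summand also carries the bit.

The set $S_j+I_j$ is a union of at most $2R^{(N-d)_+}$ segments in $[0,a]^n$. A loop that starts at $0$, traverses one of these segments and returns has length at most $3a\sqrt n$. Concatenating the loops gives a piecewise linear curve $\gamma_j:[0,1]\to\R^n$ that covers $S_j+I_j$, with
\[
\gamma_j(0)=\gamma_j(1)=0,\qquad\|\gamma_j'\|_2\le6c_0\sqrt n .
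\]
These curves do not depend on the draw from the prior. Each $\bar v$ equals $\sum_j\gamma_j(t_j)$ for some $t\in[0,1]^d$.

{\it Step 4: the kernel.} The input is independent of $u$. With probability $1/2$ it is $x_0=(0,-1)$. Otherwise it is $(\iota_j,s)$, with $j$ uniform on $\{1,\ldots,d\}$ and $s$ uniform on $[0,1]$. The label has conditional means
\[
\E[y\,|\,x_0,u]=\tfrac12+v_0-\bar v^\top\varphi(u),\qquad
\E[y\,|\,(\iota_j,s),u]=\tfrac d2\,\gamma_j'(s)^\top\varphi(u).
\]
By the choice of $c_0$, the first lies in $[\frac14,\frac34]$ and the second in $[-1,1]$. For a randomized classifier $f$, put
\[
f_0=f(x_0),\qquad w_f=\frac12\sum_{j=1}^d\int_0^1f(\iota_j,s)\gamma_j'(s)\,ds .
\]
Then
\[
\E_{P^e}[yf(x)]=\tfrac12\Big[f_0\big(\tfrac12+v_0\big)+(w_f-f_0\bar v)^\top F(e)\Big].
\]
For $f=h_t$ with $t\in[0,1]^d$, we have $f_0=1$ and $w_f=\sum_j\gamma_j(t_j)$. By Step 3, some $h_t$ has $w_f=\bar v$ and is therefore invariant. Comparing with this model and using \eqref{eq:cF}, every $f$ satisfies
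\[
\Ex(f)\ge\frac14\Big[\frac{1-f_0}2+c_F\|f_0\bar v-w_f\|_2\Big]\ge\frac{c_F}4\|\bar v-w_f\|_2 .
\]
The last step uses the triangle inequality and $c_F\|\bar v\|_2\le1/2$. Consequently, if $\Ex(f)<c_F\rho a/8$, then rounding the last coordinate of $w_f$ to the nearer of $0$ and $\rho a$ recovers $b$.

{\it Step 5: the bit cannot be recovered.} Given the training domains, the training distributions depend on the draw from the prior only through the $n$ label means at $x_0$,
\[
\tfrac12+v_0-\bar v^\top F(e_i),\qquad i=1,\ldots,n .
\]
Consider the auxiliary experiment in which $\bar v$ is replaced by $v$ in these means. For two sign variables with means in $[\frac14,\frac34]$, the Kullback--Leibler divergence is at most three times the squared difference of the means. By \eqref{eq:round}, the divergence between the two experiments, given all parameters, is at most $3n^2c_0^2\le3\cdot10^{-4}$. Their total variation distance is thus below $0.02$.

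In the auxiliary experiment, the vector of label means is
\[
\tfrac12\mathbf 1+W\big((v_0,\ldots,v_N)^\top-b\rho a\zeta\big).
\]
The uniform law on $[0,a)^n$ and its translate by $-\rho a\zeta$ are within $\min\{1,\rho\|\zeta\|_1\}$ in total variation. By \eqref{eq:rho}, the joint laws of the training domains and the data under $b=0$ and $b=1$ are within $0.1$ in the auxiliary experiment. They are within $0.14$ in the original one.

Every estimate of $b$ is therefore wrong with probability at least $0.43$. By Step 4, $\Ex(f)\ge c_F\rho a/8$ with probability at least $0.43$ on average over the prior, and so with probability at least $2/5$ for some kernel. Since $a\ge c_02^{-N}m^{-\kappa}$, the bound follows.

If $N\le d$ there is no rounding, and the bound $0.1$ applies to the label means themselves. Hence the conclusion also holds when the training distributions are known exactly.
\bbox

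\end{document}
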